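# Lower bounds for the support-black box method on a well-conditioned spectraplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate eigenvalue method and its second-order version compute their directions by projecting the origin onto a linear image of the spectraplex of order $r$. Their subroutine for this task, the *support-black box method*, is the fully corrective Frank–Wolfe algorithm. Oustry left its complexity open and suggested that it is governed by the condition number of the linear map. Fix $\bar\chi>1$ and $\eta>0$. For every large $k$ we construct a map of condition number at most $\bar\chi$, with $r=O(\ln^2k)$, and a starting point for which the relative error after $k$ steps exceeds $k^{-1-\eta}$. The exponent in the classical $O(1/k)$ estimate is thus optimal even for nearly isometric maps and over $2^{\Omega(\sqrt r)}$ steps; rank arguments show this only over $O(r)$ steps. A second family of examples is nearly isometric on traceless matrices and satisfies strict complementarity, yet the method finds no descent direction in $2^{\Omega(\sqrt r)}$ steps. Both results persist when each step adds the whole face spanned by a fixed number of leading eigenvectors.

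**Key words.** eigenvalue optimization – bundle methods – fully corrective Frank–Wolfe algorithm – spectraplex – lower complexity bounds

## 1. Introduction

### 1.1. Overview

Consider the problem

$$(P)\qquad \inf_{x\in\mathbb R^m} f(x),\qquad f(x):=\lambda_1(A_0+\mathcal Ax),$$

where $A_0$ is symmetric and $\mathcal A$ maps $\mathbb R^m$ linearly to symmetric matrices. The method of Cullum, Donath and Wolfe [3] and the second-order bundle method of Oustry [20] both use an enlarged subdifferential of $f$. Let the $r$ columns of $Q_\varepsilon$ be orthonormal eigenvectors for the eigenvalues within $\varepsilon$ of the largest one. The enlargement is

$$\delta_\varepsilon f(x)=\mathcal K(\mathcal C_r),\qquad \mathcal KV:=\mathcal A^*(Q_\varepsilon VQ_\varepsilon^T), \tag{1}$$

where $\mathcal C_r$ is the spectraplex. Each iteration projects the origin onto this set, to a relative accuracy $1-\omega$. Global convergence in [20] uses a fixed $\omega<1$, and quadratic convergence uses $\omega=1$.

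The projection is computed by the support-black box method [13, Sect. IX.3], which descends from Gilbert's algorithm [10]. Each step computes one eigenvector, stores the corresponding subgradient, and projects onto the convex hull of everything stored. This is Holloway's fully corrective version [14] of the Frank–Wolfe algorithm [7]. In [20, Remark 3], Oustry observes that its complexity is unknown and points to the condition number $\chi$ of $\mathcal K$ as the likely parameter.

The classical analysis gives $O(r\chi^2/(1-\omega))$ steps. It makes no use of the stored subgradients, and one might expect memory to do much better. On polytopes, the plain Frank–Wolfe algorithm can be almost as slow as $1/k$ [1], whereas the fully corrective one converges linearly [17]. For diagonal matrices it needs at most $r+1$ steps. On the spectraplex, Garber [8] obtained an expected error $O(k^{-4/3})$, with a constant polynomial in $r$ and the conditioning, by modifying the matrix whose eigenvector is computed. Linear rates are known for other variants, with constants that depend on spectral gaps at the solution [5, 9].

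The lower bounds that we know leave room for a bound polynomial in $r$, $\chi$ and $\ln(1/(1-\omega))$. Sparsity and rank arguments [2, 15, 18] apply only to the first $O(r)$ steps. The examples for methods with full memory in [21, 22] spend a new coordinate on each step. The exponential examples for Wolfe's minimum-norm-point algorithm [4, 6] depend on its discarding points. The one for Kelley's method [19, Sect. 3.3.2] has no quadratic stabilization.

We show that no such bound exists. Fix any $\bar\chi>1$. Among maps with $\chi\le\bar\chi$, the factor $(1-\omega)^{-1}$ cannot be replaced by $(1-\omega)^{-\alpha}$ with $\alpha<1$, even at the price of a factor $\exp(o(\sqrt r))$ (Theorem 2 and Corollary 1).

Near a solution of $(P)$, only the condition number on traceless matrices can stay bounded, so we treat that case as well. With this number at most $\bar\chi$, with strict complementarity, and for any $\omega$, the method can need $2^{\Omega(\sqrt r)}$ steps (Theorem 3). In both theorems the instance and the starting point depend on the number of steps, and the arithmetic is exact. No step involves a tie.

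The examples are built from weakly coupled diagonal blocks. A block can have little influence on the objective and still carry the largest eigenvalue of the residual, in which case the method must serve it first. We arrange that one step at a given level forces $b$ steps at the next level. Their influence is smaller by a factor of only $O(b)$, which is what gives the optimal exponent. Nested loops of this kind go back to Klee and Minty [16], and Haken and Luby [11] realized them with symmetric couplings. The use of many nearly orthogonal vectors to defeat memory also appears in the example of [19].

The paper proceeds as follows. Sect. 2 recalls the method and its upper bound, and introduces a conic version. Sect. 3 constructs a hard conic problem, and Sect. 4 follows the run on it. Sect. 5 transfers the result to the spectraplex. Sect. 6 draws consequences for polyhedral and semidefinite bundle models.

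### 1.2. Basic notation and terminology

We mostly keep the notation of [20].

- $\mathcal S_n$, $\mathcal S_n^+$: the symmetric and the positive semidefinite $n\times n$ matrices, with the Frobenius product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$
- $\mathcal C_r:=\{V\in\mathcal S_r^+:\operatorname{tr}V=1\}$: the spectraplex
- $\lambda_1(X)$: the largest eigenvalue of $X$
- $X\oplus Z$: a block-diagonal matrix
- $W^\circ$: the traceless part of $W$
- $\operatorname{co}$, $\operatorname{ri}$, $\operatorname{proj}_C$, $\sigma_C$: convex hull, relative interior, projection and support function
- $\chi(\mathcal K)$: the ratio of the largest to the smallest value of $\|\mathcal KV\|$ over $\|V\|=1$
- $\chi_0(\mathcal K)$: the same ratio over traceless $V$
- $\|z\|_\infty:=\max_i\|z_i\|$ for $z=(z_1,\dots,z_b)\in(\mathbb R^p)^b$

Vectors carry the Euclidean norm, and linear maps on $\mathcal S_n$ the operator norm.

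## 2. The projection problem

### 2.1. The support-black box method

Let $\mathcal K:\mathcal S_r\to\mathbb R^m$ be linear, $C:=\mathcal K(\mathcal C_r)$ and $g^*:=\operatorname{proj}_C0$. Every such map occurs in (1) with $f$ bounded from below: take $A_0+\mathcal Ax=\mathcal K^*x\oplus(-1)$, $x=0$ and $0<\varepsilon<1$. The transversality condition of [20] then reads $\chi_0(\mathcal K)<\infty$, and its strict complementarity condition reads

$$(SC)\qquad g^*\in\operatorname{ri}C .$$

SUPPORT-BLACK BOX METHOD

Step 0. Choose $\omega\in\,]0,1]$ and $s_1\in C$; set $l=1$.

Step 1. Let $g_l$ be the projection of $0$ onto $P_l:=\operatorname{co}\{s_1,\dots,s_l\}$, and set $d_l:=-g_l$.

Step 2. Set $s_{l+1}:=\mathcal K(uu^T)$, where $u$ is a unit eigenvector for $\lambda_1(\mathcal K^*d_l)$.

Step 3. Stop if $\sigma_C(d_l)\le-\omega\|d_l\|^2$. Otherwise increase $l$ by one and go to Step 1.

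In terms of the *gap* $\gamma_l:=\sigma_C(d_l)+\|d_l\|^2$, the stopping test is

$$\gamma_l\le(1-\omega)\|g_l\|^2. \tag{2}$$

The iterates do not depend on $\omega$. When $\omega$ is not mentioned, the test is ignored.

### 2.2. The upper bound

The following estimate is classical [2, 7, 15]. We include it for comparison.

**Proposition 1.** *Let $D$ be the diameter of $C$. Then $\|g_l\|^2-\|g^*\|^2\le4D^2/(l+1)$ for $l\ge2$. If $\omega<1$ and $g^*\ne0$, the method stops within*

$$3+\frac{4D^2}{(1-\omega)\|g^*\|^2}$$

*steps. If $\mathcal K$ is injective, then $D^2\le2r\chi(\mathcal K)^2\|g^*\|^2$.*

*Proof.* Put $h_l:=\frac12(\|g_l\|^2-\|g^*\|^2)$. Convexity gives $h_l\le\gamma_l$. Since $P_{l+1}$ contains $[g_l,s_{l+1}]$,

$$h_{l+1}\le h_l-t\gamma_l+\tfrac12t^2D^2\qquad(0\le t\le1).$$

Taking $t=2/(l+1)$ gives $h_l\le2D^2/(l+1)$ for $l\ge2$, by induction. For $k\ge2$, take instead $t=2/k$ and sum over $k\le l<2k$. One of these $l$ has $\gamma_l\le2D^2/k$, and the bound on the number of steps follows from (2). The last claim holds because $\mathcal C_r$ has diameter at most $\sqrt2$ and its elements have norm at least $r^{-1/2}$. □

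### 2.3. A conic version

It is convenient to drop the trace constraint at first. Let

$$F(Y):=\tfrac12\langle Y,\mathcal QY\rangle-\langle B,Y\rangle,\qquad Y\in\mathcal S_n,$$

with $\mathcal Q$ self-adjoint and positive definite. The *conic process* starts from $Y_1=0$. At step $l$ it takes a leading eigenvector $u_l$ of the *residual* $R_l:=B-\mathcal QY_l$. It then defines $Y_{l+1}$ as the minimizer of $F$ over the convex cone generated by $u_1u_1^T,\dots,u_lu_l^T$.

We call $\{u_1,\dots,u_{l-1}\}$ the *bundle* at step $l$; the scaling of its vectors is immaterial. A matrix $Y$ in the cone generated by the bundle, with residual $R$, equals $Y_l$ if and only if

$$\langle R,Y\rangle=0\quad\text{and}\quad u^TRu\le0\ \text{ for every }u\text{ in the bundle}. \tag{3}$$

Multiplying $B$ by $\beta>0$ multiplies $Y_l$ and $R_l$ by $\beta$, and the corresponding values of $F$ by $\beta^2$.

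## 3. A cascade of blocks

In Sects. 3 and 4 we fix $\varrho\in\,]0,\frac1{20}]$, a power of two $b\ge2$ and an integer $N\ge2$. The construction has $N$ levels. Each level has $b$ blocks called leaders, and each leader above the last level has a companion block called its follower.

The intended behavior is as follows. When a leader receives a new eigenvector, it sends a signal to all leaders of the next level. Once these have been served, its follower copies it and thereby cancels the signal. The next level then returns to its initial state. Every new signal is nearly orthogonal to the earlier ones, so the stored eigenvectors are of no help.

### 3.1. Pulses

Let $H$ be a $b\times b$ Hadamard matrix, so that $H_{ii'}=\pm1$ and $H^TH=bI$. Set $p:=\lceil256N\ln b\rceil$ and $v:=p^{-1/2}(1,\dots,1)^T\in\mathbb R^p$. For $1\le j<N$ and $1\le i\le b$, let $U_{j,i}$ be a diagonal $p\times p$ matrix with diagonal entries $\pm1$.

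To each word of length at most $N$ over $\{1,\dots,b\}$ we attach a unit vector, its *pulse*:

$$v_{(i)}:=v,\qquad v_{(i_1,\dots,i_j,i)}:=H_{i\,i_j}U_{j,i_j}v_{(i_1,\dots,i_j)}. \tag{4}$$

**Lemma 1.** *The $U_{j,i}$ can be chosen so that $|v_\alpha^Tv_{\alpha'}|\le\frac18$ whenever $\alpha\ne\alpha'$ have the same length and the same last letter.*

*Proof.* Choose all signs independently and uniformly. We have $v_{(i_1,\dots,i_j)}=\pm U_{j-1,i_{j-1}}\cdots U_{1,i_1}v$. For two distinct prefixes $(i_1,\dots,i_{j-1})$, the scalar product is therefore the mean of $p$ independent uniform signs. By Hoeffding's inequality, its modulus exceeds $\frac18$ with probability at most $2e^{-p/128}\le2b^{-2N}$. There are fewer than $b^{2N}/2$ unordered pairs of prefixes of equal length. □

Fix such a choice. Two pulses as in the lemma are at distance at least $\sqrt{7/4}>1.32$. Define $O_j$ on $(\mathbb R^p)^b$ by $(O_jz)_i:=\sum_{i'}H_{ii'}U_{j,i'}z_{i'}$. Then

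$$O_j^TO_j=bI,\qquad\|O_jz\|_\infty\le b\|z\|_\infty,\qquad\|O_j^Tz\|_\infty\le b\|z\|_\infty. \tag{5}$$

### 3.2. The objective function

The *cells* are the *leaders* $(j,i)$ for $1\le j\le N$ and the *followers* $(j,i)'$ for $1\le j<N$, where $1\le i\le b$. We call $j$ the *level* of the cell. The *depth* $D_a$ of a cell $a$ is $2j-2$ for a leader and $2j-1$ for a follower.

Each cell owns a diagonal block of order $p+1$. One further block of order one is called the *root*. The total order is

$$n:=1+(2N-1)b(p+1).$$

Set

$$c:=\frac1{100},\qquad\nu:=\Big(\frac{c\varrho}4\Big)^2,\qquad\xi:=\frac1{1000Nb^3},\qquad\tau:=\Big(\frac\xi{20\,b^N}\Big)^{1/2}\Big(\frac\nu{16}\Big)^N. \tag{6}$$

A cell $a$ of level $j$ and index $i$ has an *energy*, a *priority*, a *mass* and an *angle*, given respectively by

$$E_a:=\nu^{D_a}b^{1-j},\qquad\tau_a:=\tau\,4^{D_a}\Big(2-\frac ib\Big),\qquad M_a:=\frac{E_a}{\tau_a},\qquad\theta_a:=\Big(\frac{c\tau_a}{2M_a}\Big)^{1/2}.$$

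The root has mass $M_0:=1/(2\tau)$. We write $E_j$ and $E_j'$ for the energies of the leaders and followers of level $j$, so that $E_j'=\nu E_j$ and $E_{j+1}=\nu E_j'/b$. By (6),

$$2M_a^2\theta_a^2=cE_a,\qquad\theta_a^2\le2c\tau^2(16/\nu)^{2N}b^N=c\xi/10. \tag{7}$$

We introduce linear coordinates for $Y\in\mathcal S_n$. The root entry of $Y$ is written $M_0\mu_0$. The first column of the block of cell $a$ is written $M_a(\mu_a,\theta_ax_a)$, with $\mu_a\in\mathbb R$ and $x_a\in\mathbb R^p$. The vectors $x_a$ of the leaders of level $j$ form $x_j\in(\mathbb R^p)^b$, and those of the followers form $x_j'$. The same convention applies to other vectors indexed by cells.

Define the quadratic form

$$\Phi(Y):=\mu_0\sum_{i=1}^bv^Tx_{1,i}+\sum_{j=1}^{N-1}\Big[(1+\nu)E_j'\,x_j^Tx_j'+E_{j+1}\,x_{j+1}^TO_j(x_j-x_j')\Big].$$

Let $B$ be diagonal, with root entry $M_0$ and with block $M_a\oplus(-\frac{M_a}cI_p)$ in cell $a$. Our objective is

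$$F(Y):=\tfrac12\|Y\|^2-\Phi(Y)-\langle B,Y\rangle. \tag{8}$$

**Lemma 2.** *The Hessian $\mathcal Q$ of $F$ satisfies $\|\mathcal Q-I\|\le\varrho$.*

*Proof.* Put $\kappa_0:=M_0|\mu_0|$, $\kappa_j:=\sqrt{cE_j}\,\|x_j\|$ and $\kappa_j':=\sqrt{cE_j'}\,\|x_j'\|$. By (7), their squares sum to at most $\|Y\|^2$. We have $\|O_jz\|=\sqrt b\,\|z\|$, $\sqrt\nu/c=\varrho/4$ and $\sqrt{b/c}\,/M_0\le\varrho/4$. Hence

$$|\Phi(Y)|\le\frac\varrho4\Big[\kappa_0\kappa_1+\sum_{j<N}\big((1+\nu)\kappa_j\kappa_j'+\kappa_j'\kappa_{j+1}+\sqrt\nu\,\kappa_j\kappa_{j+1}\big)\Big].$$

In the bracket, the coefficients of the terms containing any one variable sum to at most $4$. Bounding each product by half the sum of the squares gives $2|\Phi(Y)|\le\varrho\|Y\|^2$. □

### 3.3. The residual in a cell

For $w\in\mathbb R^p$, let $u_a(w)\in\mathbb R^n$ equal $(1,\theta_aw)$ in cell $a$ and zero elsewhere. We call $w$ its *label*. Let $u_0$ be the coordinate vector of the root. All iterates will have the form

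$$Y=M_0\mu_0\,u_0u_0^T+\sum_aM_a\mu_a\,u_a(w_a)u_a(w_a)^T, \tag{9}$$

for which $x_a=\mu_aw_a$. Define

$$y_{1,i}:=\mu_0v,\qquad y_{j+1}:=O_j(x_j-x_j'),\qquad z_j:=b^{-1}O_j^Tx_{j+1},$$

with the convention $x_N'=z_N=0$. The *forces* on the leaders and the followers are

$$\begin{aligned}\phi_j&:=y_j+\nu(1+\nu)x_j'+\nu^2z_j-cx_j,\\ \phi_j'&:=(1+\nu)x_j-\nu z_j-cx_j'.\end{aligned} \tag{10}$$

In both cases $\phi_a=E_a^{-1}\,\partial\Phi/\partial x_a-cx_a$.

**Lemma 3.** *Let $Y$ have the form (9), and put $t_a:=c(\mu_a-1)/(2\theta_a^2)$. The residual $R$ of $Y$ is block-diagonal. Its root entry is*

$$M_0(1-\mu_0)+M_0^{-1}\sum_iv^Tx_{1,i},$$

*and $u_a(w)^TRu_a(w)=\tau_aq_a(w)$, where*

$$q_a(w):=-t_a+\phi_a^Tw-\tfrac12\|w\|^2-\tfrac c2\theta_a^2\mu_a(w_a^Tw)^2. \tag{11}$$

*Suppose also that $w_a=0$, $\mu_a=1$ and $\|\phi_a\|\le1.02$. Then the largest eigenvalue of the block $R^a$ of cell $a$ is simple. It equals $\tau_a\lambda$ and has an eigenvector $u_a(w)$, where*

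$$\tfrac12\|\phi_a\|^2-\xi\le\lambda\le\tfrac12\|\phi_a\|^2,\qquad\|w-\phi_a\|\le\xi. \tag{12}$$

*Proof.* We have $R=B-Y+\nabla\Phi(Y)$, and all three terms are block-diagonal. The root entry is immediate. Using $2M_a\theta_a^2=c\tau_a$, we find

$$R^a=\tau_a\begin{pmatrix}-t_a&\phi_a^T/(2\theta_a)\\[2pt] \phi_a/(2\theta_a)&-I_p/(2\theta_a^2)-\frac c2\mu_aw_aw_a^T\end{pmatrix},$$

which gives (11).

Now let $w_a=0$ and $\mu_a=1$. Let $\lambda\ge0$ solve $\lambda(1+2\theta_a^2\lambda)=\frac12\|\phi_a\|^2$, and put $w:=\phi_a/(1+2\theta_a^2\lambda)$. Then $(1,\theta_aw)$ is an eigenvector with eigenvalue $\tau_a\lambda$. The other $p$ eigenvalues are negative, since the lower right block is negative definite. The estimates (12) follow from (7). □

## 4. Analysis of the conic process

### 4.1. Positions

We first describe the run combinatorially.

**Definition 1.** A *position* is a sequence $(i_1,\dots,i_J)$ with $1\le J\le N$, $i_j\in\{1,\dots,b\}$ for $j<J$, and $i_J\in\{1,\dots,b+1\}$. In this position:

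- the cells of level $j\le J$ and index $i<i_j$ are *on*, and so are the leaders $(j,i_j)$ with $j<J$;
- the other leaders of level at most $J$ are *waiting*, and so are the followers $(j,i_j)'$ with $j<J$;
- all remaining cells are *idle*.

The *current pulse* of a cell $a$ of level $j\le J$ and index $i$ is $v_a:=v_{(i_1,\dots,i_{j-1},i)}$.

The first position is $(1)$ and the last is $(b+1)$. In each position but the last, one cell *fires* and determines the next position:

- (T1) If $i_J\le b$ and $J<N$, the leader $(J,i_J)$ fires. The next position is $(i_1,\dots,i_J,1)$.
- (T2) If $i_J\le b$ and $J=N$, the leader $(N,i_N)$ fires. The next position is $(i_1,\dots,i_{N-1},i_N+1)$.
- (T3) If $i_J=b+1$ and $J>1$, the follower $(J-1,i_{J-1})'$ fires. The next position is $(i_1,\dots,i_{J-2},i_{J-1}+1)$.

The firing cell is the waiting cell of greatest depth and, among those, of smallest index. It is on in the next position. Under (T3), all cells of level $J$ become idle.

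These rules describe a depth-first traversal of a $b$-ary tree. Each prefix $(i_1,\dots,i_{j-1})$ is thus current during a single interval of time. Each cell of level $j$ fires once in that interval and stays on until its end. In particular, a waiting cell has not yet fired under the current prefix.

**Definition 2.** Consider a bundle made of $u_0$, all the $u_a(0)$, and one vector $u_a(w)$ for each firing of a cell $a$ before a given position. Let $w_a$ be the latest label of $a$ if $a$ is on, and let $w_a:=0$ otherwise. The bundle is *admissible* for the position if:

- (A) the label created at each firing of $a$ is within $5(D_a+1)b^2\xi$ of the pulse that $a$ had at that firing;
- (B) $\|w_{j,i}-w_{j,i}'\|\le2b\xi$ whenever the follower $(j,i)'$ is on;
- (C) $\|w_{j+1,i}-(O_j(w_j-w_j'))_i\|\le5b\xi$ whenever $j\ge1$ and the leader $(j+1,i)$ is on.

The error in (A) is at most

$$\zeta:=10Nb^2\xi=\frac1{100b}\le0.005 .$$

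We will also use $\xi<10^{-4}$ and $\nu<10^{-7}$.

### 4.2. Start-up

**Lemma 4.** *The conic process for (8) first collects $u_0$ and the vectors $u_a(0)$, in order of decreasing mass. During these steps $\lambda_1(R_l)$ is simple and exceeds $\tau$. The resulting bundle is admissible for position $(1)$.*

*Proof.* The masses are distinct. The leaders of level 1 are the heaviest, and the root comes next. By (7), $M_a=c\tau_a/(2\theta_a^2)>\tau$, and clearly $M_0>\tau$.

Suppose that an initial segment of this order has been collected. In (9), take all $w_a=0$, with $\mu=1$ for the collected blocks and $\mu=0$ for the others. By Lemma 3 this matrix satisfies (3), so it is the current iterate.

All forces vanish, except that the leaders of level 1 have force $v$ once the root is collected. By then these leaders have been collected themselves. Each collected block therefore has largest eigenvalue at most $\tau$, by (12). Each other block of the residual equals the corresponding block of $B$. Hence the leading eigenvalue is simple, and its eigenvector is the first coordinate vector of the heaviest remaining block. □

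### 4.3. One step

Fix a position $(i_1,\dots,i_J)$ other than the last, and a bundle admissible for it. Let $Y(\mu)$ be the matrix (9) with the labels $w_a$ of Definition 2. Let $\Omega$ be the cube on which $\mu_0$ and all the $\mu_a$ lie in $[1-\xi,1+\xi]$. On $\Omega$,

$$\|x_a-w_a\|\le2\xi,\qquad\|x_a\|\le1.01,\qquad\|z_j\|_\infty\le1.01. \tag{13}$$

**Lemma 5.** *For every $\mu\in\Omega$:*

*(i) $\|y_{j+1}-O_j(w_j-w_j')\|_\infty\le4b\xi$ for $1\le j<N$;*

*(ii) $\|y_{j,i}-v_a\|\le5D_ab^2\xi+\xi\le\zeta$ for each leader $a=(j,i)$ with $j\le J$;*

*(iii) $\|\phi_a-v_a\|\le0.02$ if $a$ is on or waiting, $\|\phi_a\|\le0.02$ if $a$ is idle, and $\phi_a=0$ if $D_a>2J$.*

*Proof.* [(i)] Combine (5) and (13).

[(ii)] For $j=1$, the error is $|\mu_0-1|\le\xi$. Let $j>1$ and consider $w_{j-1}-w_{j-1}'$. By (A), its component of index $i_{j-1}$ is within $5(D_a-1)b^2\xi$ of $v_{(i_1,\dots,i_{j-1})}$. By (B), its earlier components have norm at most $2b\xi$. Its later components vanish. By (4) and (i), the error is at most

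$$5(D_a-1)b^2\xi+2b^2\xi+4b\xi\le5D_ab^2\xi.$$

[(iii)] By (10) and (13), the force on a leader $(j,i)$ is within $0.011$ of $y_{j,i}$. The force on a follower $(j,i)'$ is within $0.011$ of $x_{j,i}$.

For leaders of level at most $J$, use (ii). If $J<N$, then $\|w_J-w_J'\|_\infty\le2b\xi$, so $\|y_{J+1}\|_\infty\le4b^2\xi\le\zeta$. A follower that is on or waiting has its leader on, with the same pulse, so $\|x_{j,i}-v_a\|\le\zeta+2\xi$. An idle follower has $x_{j,i}=0$. Finally, if $D_a>2J$, every term in (10) vanishes. □

We can now identify the iterate.

**Lemma 6.** *The minimizer of $F$ over the cone generated by the bundle is $Y(\mu)$ for some $\mu\in\Omega$, with $\mu_a=1$ for every cell that is not on. Its residual has root entry zero, and*

$$\begin{cases}0.48\,\tau_a\le\lambda_1(R^a)\le0.53\,\tau_a&\text{if }a\text{ is waiting},\\ \lambda_1(R^a)\le0.001\,\tau_a&\text{if }a\text{ is not waiting},\\ \lambda_1(R^a)\le0&\text{if }D_a>2J.\end{cases} \tag{14}$$

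*Proof.* By Lemma 3, the equations $u_0^TRu_0=0$ and $q_a(w_a)=0$ read

$$\mu_0=1+4\tau^2\sum_iv^Tx_{1,i},\qquad\mu_a=1+\frac{2\theta_a^2}c\Big(\phi_a^Tw_a-\tfrac12\|w_a\|^2-\tfrac c2\theta_a^2\mu_a\|w_a\|^4\Big).$$

On $\Omega$, the large parenthesis has modulus at most $2$ by Lemma 5. Moreover $2\theta_a^2/c\le\xi/5$ and $4\tau^2b\le\xi/5$. The right-hand sides therefore map $\Omega$ continuously into itself, and Brouwer's theorem gives a solution $\mu$. This solution has $\langle R,Y(\mu)\rangle=0$, and $\mu_a=1$ whenever $w_a=0$.

Subtracting $q_a(w_a)=0$ from (11) gives

$$q_a(w)\le\tfrac12\|w_a-\phi_a\|^2-\tfrac12\|w-\phi_a\|^2+\xi\qquad\text{for all }w. \tag{15}$$

Let $w\ne w_a$ be another stored label of $a$. We use (A), Lemma 1 and Lemma 5 (iii) in three cases.

- If $a$ is idle, then $\|w_a-\phi_a\|\le0.02$. The label $w$ is within $\zeta$ of a unit vector, so $\|w-\phi_a\|\ge0.9$.
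- If $a$ is on, then $\|w_a-\phi_a\|\le0.03$. The label $w$ is zero or within $\zeta$ of an earlier pulse, so $\|w-\phi_a\|\ge0.9$.
- If $a$ is waiting, then $\|w_a-\phi_a\|\le1.02$. The label $w$ is within $\zeta$ of an earlier pulse, so $\|w-\phi_a\|\ge1.29$.

In each case $q_a(w)<0$. Thus (3) holds and $Y(\mu)$ is the minimizer.

The first and third lines of (14) follow from (12) and Lemma 5 (iii). For the second, (15) gives $q_a(w)\le\frac12(0.03)^2+\xi<0.001$ for all $w$. This bounds $\lambda_1(R^a)/\tau_a$, because the vectors $(1,\theta_aw)$ have norm at least one and their multiples are dense in $\mathbb R^{p+1}$. □

**Proposition 2.** *At this minimizer, $\lambda_1(R)$ is simple and at least $0.48\,\tau$. Its eigenvector is $u_{a^*}(w)$ for some $w$, where $a^*$ is the firing cell. Adding it gives a bundle admissible for the next position.*

*Proof.* The cell $a^*$ is waiting and $D_{a^*}\ge2J-3$. We compare the other cells with it by means of (14).

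Cells of depth greater than $2J$ have no positive eigenvalue. Any other cell that is not waiting has $\tau_a\le2\cdot4^3\tau_{a^*}$, so $\lambda_1(R^a)\le0.128\,\tau_{a^*}$. A waiting cell of smaller depth has $\tau_a\le\tau_{a^*}/2$, so $\lambda_1(R^a)\le0.265\,\tau_{a^*}$.

Other waiting cells of the same depth occur only under (T1) and (T2). They are the leaders $(J,i)$ with $i>i_J$, and they satisfy $\tau_a\le(1-\frac1{2b})\tau_{a^*}$. For all $i\ge i_J$, the last three terms of the leader's force in (10) vanish, so

$$\phi_{J,i}=y_{J,i}. \tag{16}$$

By Lemma 5 (ii) and (12), these leaders, including $a^*$, have $2\lambda_1(R^a)/\tau_a\in[1-3\zeta,1+3\zeta]$. Since $(1-\frac1{2b})(1+3\zeta)<1-3\zeta$, the cell $a^*$ again has the strictly largest eigenvalue.

Lemma 3 now gives the first two assertions, with $\|w-\phi_{a^*}\|\le\xi$. It remains to check admissibility.

*[The cell $a^*$ is a leader.]* By (16), Lemma 5 (ii) gives (A) for $w$. If $J>1$, Lemma 5 (i) gives (C) for $a^*$. No label of a level $j<J$ changes, and no cell of level $J+1$ is on. The other conditions are therefore preserved.

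*[The cell $a^*$ is the follower $(j,i)'$, with $j=J-1$.]* All leaders of level $J$ are on. By (C) and (13),

$$\|x_J-O_j(w_j-w_j')\|_\infty\le6b\xi.$$

Apply $b^{-1}O_j^T$. Since $w_{j,i}'=0$, (5) gives $\|z_{j,i}-w_{j,i}\|\le6b\xi$. As $\phi_{a^*}=(1+\nu)x_{j,i}-\nu z_{j,i}$, we obtain

$$\|w-w_{j,i}\|\le\xi+2(1+\nu)\xi+6\nu b\xi\le2b\xi.$$

This is (B) for $a^*$. Together with (A) for the leader $(j,i)$, it gives (A) for $w$. Level $J$ becomes idle, so (B) and (C) no longer concern it. The remaining conditions are unchanged. □

### 4.4. The conic lower bound

**Theorem 1.** *Let $\varrho\in\,]0,\frac1{20}]$ and $\eta>0$. There is a constant $C_0$ such that, for every sufficiently large $k$, there exist $n\le C_0\ln^2k$ and data with $\|\mathcal Q-I\|\le\varrho$ and $\|B\|\le1$ having the following property. For all $l\le k$, the eigenvalue $\lambda_1(R_l)$ is simple and*

$$\lambda_1(R_l)\ge k^{-1-\eta},\qquad F(Y_l)-\min_{\mathcal S_n^+}F\ge k^{-1-\eta}.$$

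*Proof.* Take (8). By Lemma 4 and Proposition 2, the process visits the positions in order, one per step. Before position $(b)$, the leaders of level $N$ fire $(b-1)b^{N-1}\ge b^N/2$ times. Hence $\lambda_1(R_l)$ is simple and at least $0.48\,\tau$ for $l\le b^N/2$.

Let $Y$ be the iterate in position $(b)$. The leader $a=(1,b)$ is waiting and $E_a=1$. Put

$$Z:=M_a\big(u_a(\phi_a)u_a(\phi_a)^T-u_a(0)u_a(0)^T\big).$$

Then $Y+Z\succeq0$. Also $\Phi(Z)=0$, since $Z$ is supported in one cell. By (7) and (11),

$$F(Y+Z)-F(Y)=-\langle R,Z\rangle+\tfrac12\|Z\|^2=-\tfrac{1-c}2\|\phi_a\|^2+\tfrac c4\theta_a^2\|\phi_a\|^4\le-0.4.$$

The values $F(Y_l)$ do not increase, so $F(Y_l)-\min_{\mathcal S_n^+}F\ge0.4$ for $l\le b^N/2$.

Multiply $B$ by $\tau/(100\sqrt n)$. Its norm becomes at most one, and both quantities in the theorem become at least

$$\frac{\tau^2}{10^5n}=\frac{\xi}{2\cdot10^6\,n}\Big(\frac\varrho{1600}\Big)^{4N}b^{-N}. \tag{17}$$

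Fix $b$ with $b^{\eta/2}\ge(1600/\varrho)^4$, and let $N$ be the least integer with $b^N\ge2k$. Then $n=O(N^2)=O(\ln^2k)$. The quantity (17) is at least a positive constant times $k^{-1-\eta/2}/\ln^3k$, which exceeds $k^{-1-\eta}$ for large $k$. □

## 5. Lower bounds on the spectraplex

Throughout this section $\bar\chi>1$ and $\eta>0$ are given. We choose $\varrho\le\frac1{20}$ with $(1+7\varrho)/(1-7\varrho)\le\bar\chi$. We take the data of Theorem 1 with $\eta/2$ in place of $\eta$, and put $\Delta:=k^{-1-\eta/2}$.

Let $Y_*$ minimize $F$ over $\mathcal S_n^+$. The matrices $Y_l$ and $Y_*$ satisfy $\langle Y,\mathcal QY\rangle=\langle B,Y\rangle$, so their norms are at most $2$.

### 5.1. Embedding the conic process

Let $r>n$ and $Z_1\in\mathcal C_{r-n}$. For $Y\in\mathcal S_n$, set $V(Y):=Y\oplus(1-\operatorname{tr}Y)Z_1$.

**Lemma 7.** *Let $0<\beta\le1/(2\sqrt n)$. Let $G$ be a quadratic function on $\mathcal S_r$ that agrees with $\frac12\|\mathcal KV\|^2$ when $\operatorname{tr}V=1$. Assume that $G(V(\beta Y))-\beta^2F(Y)$ does not depend on $Y$, and that for $l\le k$*

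$$-\nabla G(V(\beta Y_l))=\beta R_l\oplus S_l,\qquad\langle S_l,Z_1\rangle=0,\qquad\lambda_1(S_l)<\beta\Delta.$$

*Then the support-black box method started at $s_1=\mathcal KV(0)$ satisfies*

$$g_l=\mathcal KV(\beta Y_l),\qquad\gamma_l=\beta\lambda_1(R_l)\ge\beta\Delta\qquad(l\le k).$$

*Proof.* Normalize the $u_i$, and suppose that $s_{i+1}=\mathcal K(u_iu_i^T\oplus0)$ for $i<l$. Then $P_l$ consists of the points $\mathcal KV(Y)$ with $Y$ in the cone of the bundle and $\operatorname{tr}Y\le1$. Since $\operatorname{tr}\beta Y_l\le1$, we get $g_l=\mathcal KV(\beta Y_l)$.

The matrix $\beta R_l\oplus S_l$ is orthogonal to $V(\beta Y_l)$. Differentiating along the hyperplane $\operatorname{tr}V=1$ therefore gives

$$d_l^T(\mathcal KV-g_l)=\langle\beta R_l\oplus S_l,V\rangle$$

on that hyperplane. Hence $\mathcal K^*d_l=(\beta R_l\oplus S_l)-\|d_l\|^2I$. Its largest eigenvalue is simple, with eigenvector $(u_l,0)$. This gives $\gamma_l$ and completes the induction. □

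### 5.2. Nearly isometric maps

**Theorem 2.** *Let $\bar\chi>1$ and $\eta>0$. There is a constant $C_1$ such that, for every sufficiently large $k$, there exist $r\le C_1\ln^2k$, a map $\mathcal K$ on $\mathcal S_r$ with $\chi(\mathcal K)\le\bar\chi$, and a point $s_1\in C$ for which*

$$\|g_l\|^2>(1+k^{-1-\eta})\|g^*\|^2,\qquad\gamma_l>k^{-1-\eta}\|g_l\|^2\qquad(l\le k).$$

*In particular, the method needs more than $k$ steps if $1-\omega\le k^{-1-\eta}$.*

*Proof.* Put $r_0:=\lceil n/\varrho^2\rceil$, $r:=n+r_0$, $\beta:=\varrho/\sqrt r$ and $Z_1:=I/r_0$. Split $V\in\mathcal S_r$ into diagonal blocks $Y\in\mathcal S_n$, $W\in\mathcal S_{r_0}$ and the off-diagonal part $V_{\rm off}$. Consider the quadratic form

$$\mathcal N(V):=\langle Y,\mathcal QY\rangle-2\beta(\operatorname{tr}V)\langle B,Y\rangle+\|V_{\rm off}\|^2+\|W^\circ\|^2+\frac{(\operatorname{tr}V)^2}{r_0}.$$

We compare it with

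$$\|V\|^2=\|Y\|^2+\|V_{\rm off}\|^2+\|W^\circ\|^2+\frac{(\operatorname{tr}W)^2}{r_0}.$$

The first terms differ by at most $\varrho\|V\|^2$, and the term containing $B$ has modulus at most $2\varrho\|V\|^2$. The last terms differ by at most

$$\frac{n\|Y\|^2+2\sqrt{nr_0}\,\|Y\|\|W\|}{r_0}\le(\varrho^2+\varrho)\|V\|^2.$$

Thus $|\mathcal N(V)-\|V\|^2|\le5\varrho\|V\|^2$. We can therefore write $\mathcal N(V)=\|\mathcal KV\|^2$, with $m=r(r+1)/2$ and $\chi(\mathcal K)\le\bar\chi$.

Let $G$ be $\frac12\mathcal N$ with $\operatorname{tr}V$ replaced by $1$. Lemma 7 applies with $S_l=0$, so $\gamma_l\ge\beta\Delta$. Since $V(\beta Y_*)\in\mathcal C_r$, we also have $\|g_l\|^2-\|g^*\|^2\ge2\beta^2\Delta$. To conclude, note that $\|g^*\|^2\le\|g_l\|^2\le1/r_0\le1$, and that $\beta\Delta\ge\beta^2\Delta>k^{-1-\eta}$ for large $k$. □

**Corollary 1.** *Let $\bar\chi>1$ and $0\le\alpha<1$. No bound of the form $\exp(o(\sqrt r))\,(1-\omega)^{-\alpha}$ on the number of steps holds for all maps with $\chi(\mathcal K)\le\bar\chi$, all starting points and all $\omega<1$.*

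*Proof.* Choose $\eta$ with $\alpha(1+\eta)<1$, and take $1-\omega=k^{-1-\eta}$ in Theorem 2. Such a bound would be at most $k^{\alpha(1+\eta)+o(1)}$, which is smaller than $k$ for large $k$. □

Proposition 1 gives $3+8r\bar\chi^2/(1-\omega)$ steps on the same class, so its exponent is optimal.

### 5.3. Strict complementarity

Condition $(SC)$ is what guarantees finite termination for $\omega=1$ in [20, Proposition 5]. We now modify the embedding so that it holds. The same construction covers every fixed $\omega$.

**Theorem 3.** *Let $\bar\chi>1$ and $\eta>0$. There is a constant $C_2$ such that, for every sufficiently large $k$, there exist $r\le C_2\ln^2k$, matrices $V_1,V^*\in\mathcal C_r$ with $V^*\succeq k^{-1-\eta}I$, and maps $\mathcal K_\delta$ $(\delta\ge0)$ with the following properties.*

*(i) For every $\delta$, $\chi_0(\mathcal K_\delta)\le\bar\chi$ and $C$ has diameter at most $2$. Moreover $g^*=\mathcal K_\delta V^*$, $\|g^*\|=\delta$, and $(SC)$ holds.*

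*(ii) If $\delta\le k^{-1-\eta}$, the method started at $\mathcal K_\delta V_1$ has $\sigma_C(d_l)>0$ for all $l\le k$. It thus needs more than $k$ steps for every $\omega$.*

*(iii) If $\omega=1$, the method started at $\mathcal K_\delta V_1$ needs more than $k$ steps for every $\delta$. For a suitable $\delta$ one also has $\chi(\mathcal K_\delta)\le\bar\chi$.*

*Proof.* Put

$$r_0:=\lceil(n+1)/\varrho^2\rceil,\qquad r:=n+r_0+1,\qquad\Gamma:=\varrho\Delta/4,\qquad\beta:=\varrho\Gamma.$$

Note that $\Gamma r\to0$ as $k\to\infty$. Split $V\in\mathcal S_r$ into diagonal blocks $Y\in\mathcal S_n$, $W\in\mathcal S_{r_0}$, $V_{rr}\in\mathbb R$ and the off-diagonal part $V_{\rm off}$. Define

$$L:=(-2\Gamma I_{r_0})\oplus(1-2\Gamma),\qquad Z_1:=\frac{1-2\Gamma}{r_0}I_{r_0}\oplus2\Gamma,\qquad\ell(V):=\langle0\oplus L,V\rangle.$$

Then $\langle L,Z_1\rangle=0$, so $\ell$ vanishes on every $V(Y)$. Take $V_1:=V(0)$. Let $P:=\mathcal Q^{-1}B$ and $T:=\varrho(P-I/\sqrt n)$, so that $\|T\|\le3\varrho$. We set

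$$\mathcal K_\delta V:=\Big(\mathcal Q^{1/2}\big(Y-\beta(\operatorname{tr}V)P-\ell(V)T\big),\ \ \ell(V)+\Gamma\operatorname{tr}V,\ \ W^\circ,\ \ V_{\rm off},\ \ \delta\operatorname{tr}V\Big).$$

*[Conditioning.]* For $\delta=r_0^{-1/2}$, compare $\mathcal K_\delta$ with the isometry

$$V\mapsto\big(Y,\ V_{rr},\ W^\circ,\ V_{\rm off},\ r_0^{-1/2}\operatorname{tr}W\big).$$

We have $|\ell(V)-V_{rr}|\le2\Gamma\sqrt r\,\|V\|$. For $\|V\|=1$, the first components therefore differ by at most $5\varrho+o(1)$, the second by $o(1)$, and the last by at most $\varrho$. For large $k$, all singular values of $\mathcal K_\delta$ lie in $[1-7\varrho,1+7\varrho]$. The restriction to traceless matrices does not depend on $\delta$. This proves the claims on $\chi$, $\chi_0$ and the diameter.

*[The solution.]* Let $V^*$ be block-diagonal, with

$$Y=\frac\beta{\sqrt n}I,\qquad V_{rr}=2\Gamma(1-\operatorname{tr}Y)-\Gamma,$$

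and with $W$ the multiple of the identity that makes the trace one. For large $k$, $V^*\succeq(\beta/\sqrt n)I\succeq k^{-1-\eta}I$.

We have $\ell(V^*)=-\Gamma$, so $\mathcal K_\delta V^*=(0,0,0,0,\delta)$. Every point of $C$ has last component $\delta$, so this point is $g^*$. It lies in $\operatorname{ri}C$ because $V^*\in\operatorname{ri}\mathcal C_r$.

*[The run.]* Let $G$ be $\frac12\|\mathcal K_\delta V\|^2$ with $\operatorname{tr}V$ replaced by $1$. Then

$$2G(V(\beta Y))=\beta^2\big(2F(Y)+\langle B,P\rangle\big)+\Gamma^2+\delta^2,$$

and

$$-\nabla G(V(\beta Y_l))=\beta R_l\oplus S_l,\qquad S_l=-\big(\Gamma+\beta\langle R_l,T\rangle\big)L.$$

Since $\|R_l\|\le4$, the scalar in parentheses lies in $[\Gamma/2,3\Gamma/2]$. Hence $\lambda_1(S_l)\le3\Gamma^2<4\Gamma^2=\beta\Delta$. Lemma 7 gives $\gamma_l\ge4\Gamma^2$ for $l\le k$, which proves (iii).

Finally, $F(Y_l)\le0$ and $\langle B,P\rangle\le2$ give $\|g_l\|^2\le2\Gamma^2+\delta^2$. For large $k$ we have $k^{-1-\eta}\le\Gamma$. If $\delta\le k^{-1-\eta}$, it follows that

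$$\sigma_C(d_l)=\gamma_l-\|g_l\|^2\ge\Gamma^2>0.\qquad\square$$

*Remark 1.* With $\delta=k^{-1-\eta}$ and $\omega$ fixed, Theorem 3 gives more than $\|g^*\|^{-1/(1+\eta)}$ steps. Proposition 1 gives $O(\|g^*\|^{-2})$. In this regime, unlike that of Corollary 1, we have not determined the optimal exponent.

## 6. From polyhedral to semidefinite models

*Null steps.* Apply a proximal bundle method to $f=\lambda_1\circ\mathcal K^*$, with stability center $0$, a fixed proximal parameter $\mu>0$, first subgradient $s_1$, and all cuts kept. The trial point minimizes

$$\max_{i\le l}s_i^Ty+\frac\mu2\|y\|^2,$$

so it equals $d_l/\mu$. The predicted decrease is $\|d_l\|^2/\mu$, and the descent test with parameter $\omega$ is exactly (2). Theorem 3 (ii) thus gives $2^{\Omega(\sqrt r)}$ consecutive null steps, whatever $\mu$ and $\omega$. For $\delta>0$ the center is not optimal.

*Several eigenvectors per step.* The mixed models of [20, Sect. 6] combine old subgradients with a semidefinite part. In the same spirit, consider the *$q$-eigenvector variant* of the support-black box method. Its Step 2 computes a matrix $Q$ of $q$ orthonormal leading eigenvectors of $\mathcal K^*d_l$ and sets

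$$P_{l+1}:=\operatorname{co}\big(P_l\cup\mathcal K(Q\,\mathcal C_qQ^T)\big).$$

**Corollary 2.** *For each fixed $q$, Theorems 2 and 3 hold for the $q$-eigenvector variant, with constants depending also on $q$.*

*Proof.* Replace the data of Theorem 1 by $q$ copies. Thus $\hat B:=q^{-1/2}I_q\otimes B$, and $\hat{\mathcal Q}$ acts as $\mathcal Q$ on each of the $q$ diagonal blocks and as the identity on the other blocks.

Suppose that the first $l-1$ steps have added the cones $\mathcal S_q^+\otimes u_iu_i^T$. Every diagonal block of a matrix in their sum lies in the cone of the original bundle, and off-diagonal blocks only increase the objective. The minimizer is therefore $q^{-1/2}I_q\otimes Y_l$, with value $F(Y_l)$ and residual $q^{-1/2}I_q\otimes R_l$.

The leading eigenspace of this residual is $\mathbb R^q\otimes u_l$. It has dimension exactly $q$, so the induction continues. The error in the objective is unchanged, and the leading eigenvalue is divided by $\sqrt q$.

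The proof of Lemma 7 applies with this eigenspace in place of $u_l$. The proofs of Theorems 2 and 3 then apply with $qn$ and $\Delta/\sqrt q$ in place of $n$ and $\Delta$. □

*Keeping the span.* Suppose instead that $P_l$ also contains $\mathcal KV$ for every $V\in\mathcal C_r$ whose range lies in the span of all earlier eigenvectors. This is a spectral bundle model [12] without aggregation.

If a new eigenvector lies in that span, then $s_{l+1}\in P_l$ and $\gamma_l=0$. Otherwise the span grows. This variant therefore stops within $r+1$ steps, even for $\omega=1$. On our examples, the cross terms between eigenvectors from different steps reduce the number of steps from $2^{\Omega(\sqrt r)}$ to at most $r+1$. The price is a semidefinite subproblem of order up to $r$.

## 7. Conclusion

We have determined the worst-case exponent of $1/(1-\omega)$ in the complexity of the support-black box method, with factors polynomial in $r$ allowed. It equals one under every bound $\bar\chi>1$ on the condition number, although all subgradients are kept. Transversality, strict complementarity and a fixed number of eigenvectors per step do not give a bound polynomial in $r$ and the conditioning.

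Three questions remain open here: whether $\ln^2k$ can be reduced to $\ln k$ in Theorem 2, which exponent is correct in Remark 1, and what happens when $\chi_0(\mathcal K)=1$. The last case is the Euclidean projection of a given matrix onto the spectraplex, where the coupling $\Phi$ is not available.
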